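# GenDeR on Kernels: Greedy Diversified Ranking Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

GenDeR is a greedy algorithm for diversified ranking. For non-negative relevance, non-negative symmetric similarity and weight $w\ge2$, each prefix of its ranking attains a $1-1/e$ fraction of the optimum for its length. We ask what it attains when the similarity matrix is also positive semidefinite, that is, a *kernel*. First, we show that its worst-case ratio over all non-negative kernels and all $w\ge 2$ is exactly $\rho_0=0.6889\ldots$. Then we show that the ratio for the top-$k$ list is at least $0.9-30\sqrt{m/k}$ if the kernel has rank $m$. It is at least $0.9-13\sqrt\sigma$ for every $k$ if each example accounts for at most a fraction $\sigma$ of its own relevance-weighted similarity. The constant $0.9$ cannot be raised above $0.9195$, even for cosine similarity in the plane. The algorithm is not modified.

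## 1 Introduction

A ranked list should be relevant without being repetitive. Its readers stop at different depths, so it should have both qualities at every length. He, Tong, Mei and Szymanski [9] measure them by a quadratic objective, built from a relevance vector, a similarity matrix and a weight $w$. For $w\ge2$ the objective is monotone and submodular. Every prefix produced by their greedy algorithm, GenDeR, is therefore a $(1-1/e)$-approximation [12].

For arbitrary similarities this is tight. At $w=2$ the objective includes maximum vertex coverage, where greedy achieves only $1-1/e\approx0.632$ even on bipartite graphs [3]. Curvature bounds [6] give no improvement at this weight. The best published guarantee we know for a single ranking is $0.728$, by an algorithm that needs an optimal solution for every length [4].

However, many similarities in use are positive semidefinite, such as the Gaussian kernel and the cosine of non-negative feature vectors. A bipartite adjacency matrix is far from having this property. In this paper, we ask: *how good is GenDeR when the similarity is a kernel?* For non-negative inputs and $w\ge2$, the answer has two parts.

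First, the worst-case ratio over all kernels is exactly $\rho_0=0.6889\ldots$ (Theorems 2.1 and 3.1). The extremal matrices owe their positive semidefiniteness to a heavy diagonal.

Second, when the diagonal is light, or the rank is small compared with the length of the list, the ratio is at least $0.9-o(1)$ (Theorem 3.2). A planar example limits this constant to $0.9195$ (Theorem 2.2), and we do not close the remaining gap. For comparison, with arbitrary similarities no deterministic ranking can guarantee more than $0.8$ at every length [4].

Section 2 gives the formulation, the hard instances and two properties of greedy runs. Section 3 proves the guarantees, and Section 4 compares them with the curvature bound. Section 5 discusses related work, and Section 6 concludes.

## 2 The Problem Formulation

In this section, we fix the notation and recall the algorithm. We then construct the hard instances and isolate the properties on which the analysis rests.

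### 2.1 Notation

There are $n$ examples, with a non-negative relevance vector $r$ and a symmetric, entrywise non-negative similarity matrix $S$. We call $S$ a *kernel* if it is also positive semidefinite (PSD). Put
$$q=Sr,\qquad A_{ij}=r_iS_{ij}r_j,\qquad d_i=\sum_jA_{ij}=r_iq_i .$$
For a set $X$, let $A(X)$ be the sum of $A_{ij}$ over unordered pairs of distinct elements of $X$. We write $x_+=\max(x,0)$.

Let $\sigma\ge0$ be the least number such that $A$ becomes PSD when each diagonal entry $A_{ii}$ is replaced by $\sigma d_i$. Diagonal dominance gives $\sigma\le1$. If $S$ is a kernel, then $A$ is PSD, so
$$\sigma\le\max_{i:\,d_i>0}\frac{r_iS_{ii}}{q_i}.$$
For example, take uniform relevance and a kernel with unit diagonal. If every row sums to at least $N$, then $\sigma\le1/N$.

### 2.2 Objective Function and Algorithm

The problem of [9] is to maximize, over sets $X$ of size $k$,
$$g(X)=w\sum_{i\in X}q_ir_i-\sum_{i,j\in X}r_iS_{ij}r_j. \tag{1}$$
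Throughout, $w\ge2$. We put
$$c=\frac w2,\qquad \theta=\frac{2c-1}{c^2}=\frac{4(w-1)}{w^2}\le1,$$
and work with
$$f(X)=g(X)/2=\sum_{i\in X}(cd_i-A_{ii}/2)-A(X).$$
The *gain* of $i\notin X$ is
$$f(X\cup\{i\})-f(X)=cd_i-A_{ii}/2-\sum_{j\in X}A_{ij}\ \ge 0.$$
GenDeR repeatedly appends an example of largest gain, with ties broken arbitrarily. We write $T_k$ for its first $k$ examples and $T^*$ for an optimal set of size $k$.

### 2.3 Hard Instances for GenDeR

Let $L>0$ solve
$$2\ln\cosh L+\omega L+\omega^2=1,\qquad\text{where }\ \omega=\tfrac12(\sinh L\cosh L-L).$$
The left side increases from $0$ to $\infty$, so $L$ is unique. Numerically, $L\approx0.8817$ and $\omega\approx0.2668$. Define
$$\rho_0=\tanh^2L+\omega\tanh L=0.6889\ldots$$

Put $\Lambda=\cosh^2L$ and $h(s)=\sqrt{1-1/s}$, so that $\rho_0=h(\Lambda)^2+\omega h(\Lambda)$. Substituting $s=\cosh^2x$ gives
$$\int_1^\Lambda h\,ds=2\omega,\qquad \int_1^\Lambda\Big(1+\frac{\omega}{2h}\Big)\frac{ds}s=1-\omega^2,\qquad \int_1^\Lambda\Big(1+\frac\omega{2h}\Big)ds=\rho_0\Lambda-\omega^2. \tag{2}$$

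**Theorem 2.1. Hard Kernels.** *For $w=2$ there are kernel instances with $\limsup_{k\to\infty}g(T_k)/g(T^*)\le\rho_0$.*

*Proof.* Define $u(s)=s/(1+\omega/(2h(s)))$, with $u(1)=0$, and $a(s)=2(s-u(s))>0$. Then $u/a=h/\omega$. Let $y(0)=\Lambda$ and $y'=-u(y)$. By (2), $y$ reaches $1$ at time $1-\omega^2$, and we keep it there until time $1$.

Take examples $1,\dots,k$ and a set $O$ of $k$ further examples. For $j\le k$ put
$$y_j=y\Big(\frac{j-1}k\Big),\qquad u_j=k\int_{(j-1)/k}^{j/k}u(y(t))\,dt .$$
For $j\le k$ and $i\in O$ set
$$A_{jj}=2(y_j+1/k-u_j),\qquad A_{ij}=A_{ji}=u_j/k,\qquad A_{ii}=2.$$
All other entries are zero. We take $S=A$ and $r=\mathbf 1$.

The entry $A_{jj}$ is at least the average of $a(y)$ over the $j$-th time interval. By Cauchy–Schwarz and (2),
$$\frac1k\sum_j\frac{u_j^2}{A_{jj}}\le\int_0^1\frac{u(y)^2}{a(y)}\,dt=\int_1^\Lambda\frac h\omega\,ds=2 .$$
Hence the Schur complement $2I-k^{-2}\big(\sum_ju_j^2/A_{jj}\big)\mathbf 1\mathbf 1^\top$ is PSD, and so is $A$.

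After $1,\dots,j-1$ have been selected, example $j$ has gain $y_j+1/k$, and each member of $O$ has gain $1+\sum_{l\ge j}u_l/k=y_j$. Ties among $1,\dots,k$ occur only between interchangeable examples with $y_j=1$. Thus $T_k=\{1,\dots,k\}$. By (2),
$$\frac{f(T_k)}k\to\int_0^1y\,dt=\int_1^\Lambda\frac{s}{u(s)}\,ds+\omega^2=\rho_0\Lambda .$$
Since $f(O)=k\Lambda$, the claim follows. □

These kernels have a heavy diagonal and rank at least $k$. The next ones have neither feature.

**Theorem 2.2. Hard Planar Instances.** *For $w=2$ there are instances in which $S$ is the cosine similarity of non-negative vectors in $\mathbb R^2$, $\sigma\le 3/(2k)$, and $\limsup_{k\to\infty}g(T_k)/g(T^*)\le0.9195$.*

*Proof.* Let $20$ divide $k$. Take three types of vectors $v_i$:

1. $k/4$ copies of $(2.4,\,0)$;
2. $k$ copies of $(1,\,1/k)$;
3. $(1.4k^2-1)k^2$ copies of $(0,\,1/k^2)$.

Put $r_i=\|v_i\|$, so that $A_{ij}=\langle v_i,v_j\rangle$. The vectors sum to $\mu=(1.6k,\,1.4k^2)$, and $\max_iA_{ii}/d_i=3/(2k)$. A set with sum $y$ has $g=2\langle\mu,y\rangle-\|y\|^2$, and the gain of $v$ is $\langle\mu-y,v\rangle-\|v\|^2/2$.

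Suppose only type 1 has been selected and some copy of it remains. Then the first coordinate $z$ of $\mu-y$ is at least $k+2.4$. The gain of type 1 exceeds that of type 2 by at least $1.4(z-k)-2.38>0$. At all times, type 3 has gain at most $1.4$, and any remaining vector of type 2 has a larger gain.

So GenDeR takes all of type 1 and then $3k/4$ vectors of type 2. This gives $y=(1.35k,\,0.75)$ and $g(T_k)=4.5975k^2-O(1)$. The $k$ vectors of type 2 have value $5k^2-1$. □

### 2.4 Properties of a Greedy Run

We use two facts about GenDeR. An example cannot be very similar to the examples chosen just before it, since it would then have been chosen ahead of them. Also, its gain covers its similarity to everything that comes later. The following definition records both.

A **run** is a finite set $U$ with a linear order $\prec$, partitioned into $P$, $C$ and $Q$, where $Q$ comes last. Write $T=P\cup C$ and $O=C\cup Q$. A run carries:

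- symmetric weights $A_{ij}\ge0$ for $i\ne j$;
- *levels* $\lambda_i\ge1$, non-increasing along the order and equal to $1$ on $Q$;
- *slacks* $\zeta_i\ge0$, equal to $0$ on $T$.

These must satisfy
$$\sum_{j\in T,\ j\prec i,\ \lambda_j\le s}A_{ij}\le s-\lambda_i+\zeta_i\qquad(i\in U,\ s\ge\lambda_i), \tag{R1}$$
$$\sum_{i\succ j}A_{ij}\le\lambda_j\qquad(j\in U). \tag{R2}$$
For a run, define
$$G=\sum_{j\in P,\ i\in O,\ j\prec i}A_{ij},\qquad M=\sum_{j\in P}(\lambda_j-1)+\sum_{i\in O}\lambda_i,$$
$$\Delta=G-A(Q)-\sum_{j\in P}(\lambda_j-1)-\sum_{i\in Q}\zeta_i .$$
Fix $0<\rho<1$ and put $\epsilon=1-\rho$. By the next lemma, proving a ratio of $\rho$ reduces to bounding $\rho\Delta-\epsilon M$.

**Lemma 2.3. Reduction to Runs.** *Suppose $T_k$ is not optimal. After scaling $A$ by a positive constant, there is a run on some $U\subseteq T_k\cup T^*$, with weights $A_{ij}$, such that:*

*(P1) $\rho\,(f(T^*)-f(T_k))\le\rho\Delta-\epsilon M+\epsilon\theta f(T_k)$;*

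*(P2) $A_{jj}/2+\sum_{i\succ j}A_{ij}\le\lambda_j$ for all $j\in U$;*

*(P3) $f(T_k)\ge k$, $\ f(T_k)\ge\sum_{j\in T}\lambda_j$, and $\sum_{j\in U}A_{ij}\le2/\epsilon$ for all $i\in U$.*

*Proof.* The $k$-th gain is positive, since otherwise all remaining gains vanish and $T_k$ is optimal. Scale $A$ so that this gain equals $c$.

Start with $P=T_k\setminus T^*$, $C=T_k\cap T^*$ and $Q=T^*\setminus T_k$. Order $T_k$ as it was selected, and put $Q$ after it. For $i\in T_k$, let $\gamma_i\ge c$ be its gain when selected, and put $\lambda_i=\gamma_i-c+1$. For $i\in Q$, let $\gamma_i\le c$ be its gain with respect to $T_k$, and put $\zeta_i=c-\gamma_i$.

For (R1), let $j$ be the first index in the sum, if there is one. When $j$ was selected, the gain of $i$ was $\gamma_i$ plus that sum. This is at most $\gamma_j\le s+c-1$, as required. The formula for the gain also gives
$$A_{jj}/2+\sum_{i\succ j}A_{ij}\le\gamma_j/c\le\lambda_j, \tag{3}$$
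which proves (R2) and (P2). Moreover,
$$f(T_k)=\sum_{j\in T_k}\gamma_j,\qquad f(T^*)=\sum_{i\in T^*}\gamma_i+G-A(Q).$$
As $|P|=|Q|$, this initial run has $\Delta=f(T^*)-f(T_k)$.

Call $j\in T_k$ *early* if $\lambda_j\ge1/\epsilon$ or $\lambda_j-1\ge\gamma_j/c$. The early examples form a proper prefix of $T_k$. Delete them from the front, one at a time. This preserves (R1), (R2) and (P2).

Deleting a member of $C$ leaves $\Delta$ unchanged. By (3), deleting $j\in P$ lowers it by at most $\gamma_j/c-\lambda_j+1$. In the final run, $M$ equals $\sum_{j\in T}\lambda_j$ plus the number of deleted members of $P$. Hence, for the final run,
$$\rho\,(f(T^*)-f(T_k))-(\rho\Delta-\epsilon M)\le\sum_{j\in T}\epsilon\lambda_j+\sum_{\text{early }j\notin T^*}\big[\epsilon+\rho(\gamma_j/c-\lambda_j+1)\big].$$
For (P1), we check that the term of each $j$ is at most $\epsilon\theta\gamma_j$.

- If $\lambda_j-1\ge\gamma_j/c$, then $j$ is early and its term is at most $\epsilon$. This suffices because $\theta\gamma_j\ge\theta c\ge1$.
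- Otherwise, average $\lambda_j\le1+\gamma_j/c$ and $\lambda_j=\gamma_j-c+1$ with weights $1-1/c$ and $1/c$. This gives $\lambda_j\le\theta\gamma_j$, which settles $j\in T$. If $j$ is early, then $\lambda_j\geq 1/\epsilon$, and by (3) its term is at most $1\le\epsilon\lambda_j$.

The first two parts of (P3) follow from $\gamma_j\ge\lambda_j\ge1$ on $T_k$. For the third, consider the step at which the first non-early example $j_0$ was selected. Each $i\in U$ then had gain at least $\frac c2\sum_{j\in U}A_{ij}$, and at most $\gamma_{j_0}\le c\lambda_{j_0}<c/\epsilon$. □

**Lemma 2.4. Budgets.** *Let $\pi:[1,\infty)\to[0,\rho]$ be non-increasing and integrable. In any run, put $b_j=\lambda_j-1$ for $j\in P$, and $b_j=\epsilon\lambda_j-\int_{\lambda_j}^\infty\pi$ for $j\in O$. Then*
$$\rho\Delta-\epsilon M\le\sum_{i\in O}\sum_{j\prec i}\big(\rho\,\mathbf 1_P(j)-\pi(\lambda_j)\big)A_{ij}-\sum_{j\in U}b_j .$$

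*Proof.* Let $p\ge0$ be non-increasing and integrable on $[\lambda_i,\infty)$. Apply (R1) at $s=\sup\{x:p(x)>t\}$ and integrate over $0<t<p(\lambda_i)$. This gives
$$\sum_{j\in T,\ j\prec i}p(\lambda_j)A_{ij}\le\int_{\lambda_i}^\infty p+p(\lambda_i)\zeta_i . \tag{4}$$
Sum (4) over $i\in O$ with $p=\pi$, and include the pairs inside $Q$. Since $\pi\le\rho$,
$$\sum_{i\in O}\sum_{j\prec i}\pi(\lambda_j)A_{ij}\le\sum_{i\in O}\int_{\lambda_i}^\infty\pi+\rho\sum_{i\in Q}\zeta_i+\rho A(Q).$$
By the definitions of $\Delta$ and $M$, this is the claim. □

## 3 Algorithm Analysis

In this section, we use positive semidefiniteness to bound the double sum in Lemma 2.4 by the budgets $b_j$. For arbitrary kernels, one test vector suffices. For the ratio $0.9$, we also test the matrix against a family of functions.

### 3.1 Arbitrary Kernels

**Theorem 3.1. Exact Ratio on Kernels.** *If $S$ is a kernel and $w\ge2$, then $g(T_k)\ge\rho_0\,g(T^*)$ for every non-negative $r$ and every $k$. The constant is best possible at $w=2$.*

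*Proof.* Tightness is Theorem 2.1. For the guarantee, assume $T_k$ is not optimal, and take the run of Lemma 2.3 with $\rho=\rho_0$.

Let $\pi=(\rho_0-h^2-\omega h)_+$, which vanishes from $\Lambda$ on. Integration by parts and (2) give
$$\int_1^\infty\pi=-\rho_0+\int_1^\Lambda\Big(1+\frac\omega{2h}\Big)\frac{ds}s=\epsilon-\omega^2 .$$
Put $x_j=h(\lambda_j)$ on $P$ and $x_j=-\omega$ on $O$. Then $b_j\ge x_j^2\lambda_j$ for every $j\in U$.

Whenever $j\prec i$, we have $x_jx_i\le x_j^2$. If also $j\in P$ and $i\in O$, then
$$x_j^2-x_jx_i=h(\lambda_j)^2+\omega h(\lambda_j)\ge\rho_0-\pi(\lambda_j).$$
Since $A$ is PSD, (P2) yields
$$0\le\sum_j\Big(x_j^2\frac{A_{jj}}2+\sum_{i\succ j}x_jx_iA_{ij}\Big)\le\sum_jb_j-\sum_{j\in P,\ i\in O,\ j\prec i}(\rho_0-\pi(\lambda_j))A_{ij}.$$
Lemma 2.4 now gives $\rho_0\Delta-\epsilon M\le0$. By (P1), $\rho_0f(T^*)\le(\rho_0+\epsilon\theta)f(T_k)\le f(T_k)$. □

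### 3.2 Light Diagonal or Low Rank

**Theorem 3.2. Near-Optimality of GenDeR.** *Let $w\ge2$, let $r$ be non-negative, and let $S$ be symmetric and non-negative. For every $k$,*
$$g(T_k)\ge\Big(\frac9{9+\theta}-13\sqrt\sigma\Big)g(T^*).$$
*If $S$ is a kernel of rank $m$, then also*
$$g(T_k)\ge\Big(\frac9{9+\theta}-30\sqrt{m/k}\Big)g(T^*).$$
*Here $9/(9+\theta)\ge0.9$.*

The proof takes three lemmas. Call $(\delta_j)_{j\in U}$ a *completion* of a run if its weight matrix with diagonal $\delta$ is PSD. In particular, $\delta_j\geq0$.

The first lemma is the main tool. To see the idea, think of the examples as vectors. By (R1), the sum of the selected vectors can move far over a short range of levels only if many examples are selected in that range. The lemma turns this into an inequality of Hardy type.

**Lemma 3.3. A Hardy Inequality for Runs.** *Let $\psi\ge0$ be bounded and measurable on $[1,\infty)$, with bounded support, and suppose*
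$$\psi(t)\ge\psi(s)-4(t-s)\qquad(t\ge s). \tag{5}$$
*Put $R(s)=2\int_s^\infty\psi^2$. Take a run with completion $\delta$, a set $F\subseteq U$, and numbers $B_j\in[0,3/5]$ that vanish on $Q$. Let $\phi_j=\sum_{i\in F,\ i\succ j}A_{ij}$. Then for every $H>0$,*
$$\sum_j\Big(2\sqrt{B_j}\,\psi(\lambda_j)-\mathbf 1_F(j)R(\lambda_j)\Big)\phi_j\le\sum_jB_j+\frac4H\sum_{j\in T}\lambda_j+\frac{H+R(1)}2\sum_j\delta_j .$$

*Proof.* In $L^2[1,\infty)$, define
$$a_j(t)=\frac H{\sqrt{B_j}}\,e^{-H(t-\lambda_j)/B_j}\,\mathbf 1_{t\ge\lambda_j},\qquad z_j(t)=\mathbf 1_F(j)\,\psi(t)\,\mathbf 1_{t\ge\lambda_j},$$
with $a_j=0$ if $B_j=0$. Put $v_j=a_j-z_j$. Positive semidefiniteness gives
$$0\le\sum_j\delta_j\|v_j\|^2+2\sum_{j\prec i}A_{ij}\langle v_i,v_j\rangle. \tag{6}$$
As $a_j,z_j\ge0$, we have $\|v_j\|^2\le\|a_j\|^2+\|z_j\|^2\le(H+R(1))/2$.

Let $j\prec i$, so that $\lambda_j\ge\lambda_i$. If $B_i,B_j>0$, then
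$$2\langle a_i,a_j\rangle=\frac{2H\sqrt{B_iB_j}}{B_i+B_j}\,e^{-H(\lambda_j-\lambda_i)/B_i}\le He^{-H(\lambda_j-\lambda_i)/B_i}.$$
An example with $B_i>0$ lies in $T$. So (4) gives $2\sum_{j:\,j\prec i}A_{ij}\langle a_i,a_j\rangle\le B_i$ for every $i$.

The remaining inner products satisfy
$$\langle a_i,z_j\rangle\ge0,\qquad 2\langle z_i,z_j\rangle=\mathbf 1_F(i)\mathbf 1_F(j)R(\lambda_j),$$
and, by (5),
$$\langle a_j,z_i\rangle\ge\mathbf 1_F(i)\sqrt{B_j}\,\big(\psi(\lambda_j)-4B_j/H\big).$$
Substitute these into (6). The error term is $\sum_{j\in T}8B_j^{3/2}\phi_j/H$. We bound it using $8(3/5)^{3/2}<4$ and $\phi_j\le\lambda_j$, which follows from (R2). □

From now on, $\rho=0.9$ and
$$\pi(s)=0.9\,(4-3s)_+^2,\qquad\text{so that}\qquad\int_s^\infty\pi=0.1\,(4-3s)_+^3 .$$
Each example will divide its budget between (R2) and Lemma 3.3. A *payment* at level $s$ is a pair $(\beta,B)$ with $\beta\ge0$ and $0\le B\le3/5$. Its *cost* is $\beta s+B$, and its *value* is $\beta+2\sqrt B\,\psi(s)$.

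**Lemma 3.4. Choice of Payments.** *There is a function $\psi$ as in Lemma 3.3, with $R(1)<0.74$, for which the following payments exist.*

| Case | Levels | Cost at most | Value at least |
|---|---|---|---|
| (C1) | $1\le s<4/3$ | $s-1$ | $0.9-\pi(s)$ |
| (C2) | $4/3\le s\le5/2$ | $s-1$ | $0.6+R(s)$ |
| (C3) | $s>5/2$ | $0.6s$ | $0.6+R(s)$ |
| (C4) | $1\le s\le5/2$ | $s/10-\int_s^\infty\pi$ | $0.15+R(s)-\pi(s)$ |

*In case (C3), we may also require $\beta\ge0.54$.*

*Proof.* Write $t=3(s-1)$ and $u(s)=2\big/\big(\tfrac83+\ln\tfrac{5(s-1)}3\big)$. Define $\psi\geq 0$ by the middle column below.

| Range | $\psi(s)^2$ | $R(s)$ |
|---|---|---|
| I: $[1,\frac43)$ | $0.6075\,t(2-t)^2$ | $=R(1)-0.405\,(2t^2-\frac43t^3+\frac14t^4)$ |
| II: $[\frac43,\frac85)$ | $u^2/(4(s-1))$ | $\le u-0.6$ |
| III: $[\frac85,\frac{20}9)$ | $(2.56-s)/s^3$ | $\le2.56/s^2-2/s+0.4$ |
| IV: $[\frac{20}9,\frac52]$ | $0.031$ | $\le0.0184$ |
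| V: $(\frac52,\infty)$ | $\big(\sqrt{0.031}-4(s-\frac52)\big)_+^2$ | $=\psi^3/6$ |

We verify the last column from the bottom up. We have $R(5/2)<0.001$, so $R\le0.001+0.062\cdot\frac5{18}<0.0184$ on IV. The expressions on I–III have derivative $-2\psi^2$. The one on III equals $0.0184$ at $20/9$ and $0.15=u(8/5)-0.6$ at $8/5$. Finally, $u(4/3)<0.963$, so $R(1)<0.363+0.405\cdot\frac{11}{12}<0.74$.

For (5), differentiation gives $\psi'\ge-1.2$ on I, $\psi'\geq-2.5$ on II, and $\psi'\geq-2$ on III. On IV and V the slope is $0$ or $-4$. The only jumps are at $4/3$ and $20/9$, and both are upward.

On I–IV we use two kinds of payment, each spending the whole allowed cost $b$.

- The *first kind* is $(0,b)$, with value $2\sqrt b\,\psi$. It requires $b\le3/5$.
- The *second kind* has $B=s^2\psi^2$ and $\beta=(b-B)/s$, with value $b/s+s\psi^2$. It requires $s^2\psi^2\le\min(b,3/5)$.

*Range I.* Use the first kind. In (C1), the value is $0.9\,t(2-t)=0.9-\pi$. In (C4), the cost is $\frac t3(1-0.9t+0.3t^2)$, and the value is
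$$0.9\,t(2-t)\sqrt{1-0.9t+0.3t^2}\ \ge\ 0.9\,t(2-t)(1-0.45t+0.045t^2).$$
As $R(1)<0.74$, this exceeds the required value by at least $0.01-0.054t^3+0.06075t^4$. The minimum of this polynomial is $0.006$, at $t=2/3$.

*Range II.* Use the first kind. In (C2), the value is $u\ge0.6+R$. In (C4), it is $u\sqrt{s/(10(s-1))}$, and it suffices to reach $u-0.45$. For $s\le3/2$, the square root exceeds $0.54$ and $u<0.963$. For $s\ge3/2$, it exceeds $0.5$ and $u<0.81$. Both cases give the bound.

*Ranges III and IV.* Put $D=s\psi^2$ and $x=1/s$. On III, $R\le D-x+0.4$ and $x>0.45$. On IV, $x\le0.45$ and $R+0.05<0.0688<D<0.1$.

In (C2), the second kind is allowed, and its value is $1-x+D\ge0.6+R$. In (C4) with $D\le0.1$, the second kind is again allowed, and its value is $0.1+D\ge0.15+R$.

The remaining case is (C4) with $D>0.1$, which lies in III. The first kind has value $2\sqrt{D/10}$, so it suffices to show $(\sqrt D-\sqrt{0.1})^2\le x-0.45$. On $0.45\le x\le0.625$, the function $D=2.56x^2-x$ starts below $0.1$, stays below $0.4$, and has derivative at most $2.2$. Therefore
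$$(\sqrt D-\sqrt{0.1})^2\le\frac{D-0.1}3\le\frac{2.2}3\,(x-0.45).$$

*Range V.* Take $B=\psi^2$ and $\beta=0.6-\psi^2/s\ge0.54$. The cost is $0.6s$, and the value is at least $0.6+\psi^2\ge0.6+R$. □

Case (C4) stops at level $5/2$. The examples above that level form a run of their own, which we handle by induction.

**Lemma 3.5. Bound for Runs.** *For every run with completion $\delta$ and every $H>0$,*
$$0.9\Delta-0.1M\le E,\qquad\text{where}\quad E=\frac7H\sum_{j\in T}\lambda_j+(H+2)\sum_j\delta_j .$$

*Proof.* We induct on the least $N\ge1$ such that all levels are at most $(5/2)^N$. Let $P^+$ and $O^+$ be the members of $P$ and $O$ with level above $5/2$. Let $G^+$ be the part of $G$ with $i\in O^+$. In that part, necessarily $j\in P^+$.

Dividing weights, levels and completion by $5/2$ makes $P^+\cup O^+$ a run with empty $Q$. The induction hypothesis, scaled back, reads
$$0.9\,G^+\le\sum_{j\in P^+}(\lambda_j-2.5)+0.1\sum_{j\in O^+}\lambda_j+E .$$
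For $N=1$ this is trivial, since both sets are empty. Multiplying by $0.4$ gives
$$0.36\,G^+\le\sum_{j\in P^+}(0.4\lambda_j-1)+0.04\sum_{j\in O^+}\lambda_j+0.4E. \tag{7}$$

Let $F_O=O\setminus O^+$, $F_P=\{j\in P:\lambda_j\ge4/3\}$ and $F=F_O\cup F_P$. By Lemma 2.4, it suffices to prove
$$X+0.9\,G^+\le\sum_jb_j+E,\qquad\text{where}\quad X=\sum_{i\in F_O}\sum_{j\prec i}\big(0.9\cdot\mathbf 1_P(j)-\pi(\lambda_j)\big)A_{ij}. \tag{8}$$

Test the completed matrix on the vector that is $1$ on $F_O$, $-2$ on $F_P$ and $0$ elsewhere. After multiplication by $0.075$, this yields
$$0.3\sum_{j\in F_P,\ i\in F_O}A_{ij}\le0.15\,A(F_O)+0.6\,A(F_P)+0.3\sum_j\delta_j .$$
In $X$, each pair with $j\in F_P$ has coefficient $0.9=0.6+0.3$, and we apply the last display to the part $0.3$. Also, $\pi(\lambda_j)>0$ only if $\lambda_j<4/3$, and then every later member of $F$ lies in $F_O$. With $\phi_j$ as in Lemma 3.3, we obtain
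$$X\le\sum_{j\in P\setminus F}(0.9-\pi(\lambda_j))\phi_j+\sum_{j\in F_P}0.6\,\phi_j+\sum_{j\in F_O}(0.15-\pi(\lambda_j))\phi_j+0.3\sum_j\delta_j .$$

Give each $j\in P$ the payment $(\beta_j,B_j)$ of (C1), (C2) or (C3), according to its level. Give each $j\in F_O$ that of (C4), and each $j\in O^+$ the payment $(0,0)$. At level $1$ the allowed cost is zero, so $B_j=0$ on $Q$. By Lemma 3.4,
$$X\le\sum_j\Big(\beta_j+2\sqrt{B_j}\,\psi(\lambda_j)-\mathbf 1_F(j)R(\lambda_j)\Big)\phi_j+0.3\sum_j\delta_j .$$
The sets $F$ and $O^+$ are disjoint, and $\beta_j\ge0.54$ on $P^+$. So (R2) gives
$$\sum_j\beta_j\phi_j+0.54\,G^+\le\sum_j\beta_j\lambda_j .$$
Now apply Lemma 3.3. The error terms total at most $\frac4H\sum_{j\in T}\lambda_j+(H/2+0.67)\sum_j\delta_j\le0.6E$. Thus
$$X+0.54\,G^+\le\sum_j(\beta_j\lambda_j+B_j)+0.6E. \tag{9}$$

Add (7) and (9). A member of $P^+$ is charged at most $0.6\lambda_j+0.4\lambda_j-1=b_j$. A member of $O^+$ is charged $0.04\lambda_j\le b_j$. Every other example is charged at most $b_j$ by Lemma 3.4. This proves (8). □

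*Proof of Theorem 3.2.* Assume $T_k$ is not optimal, and take the run of Lemma 2.3 with $\rho=0.9$. In each case we find a completion with $\sum_j\delta_j\le4\eta f(T^*)$ for a suitable $\eta$.

For the first bound, take $\delta_j=\sigma d_j$. Every set $Y$ satisfies $\sum_{j\in Y}d_j\le g(Y)=2f(Y)$. Since $U\subseteq T_k\cup T^*$, we may take $\eta=\sigma$.

For the second bound, take $\delta_j=A_{jj}$. The restriction of $A$ to $U$ has rank at most $m$. By (P3), its row sums, and hence its eigenvalues, are at most $20$. Its trace is therefore at most $20m\le20(m/k)f(T^*)$, and we may take $\eta=5m/k$.

By (P1), (P3) and Lemma 3.5,
$$(0.9+0.1\theta)f(T_k)\ge\big(0.9-7/H-4(H+2)\eta\big)f(T^*).$$
Choose $H=1/\sqrt\eta$, or let $H\to\infty$ if $\eta=0$. The ratio is then at least $9/(9+\theta)-(11\sqrt\eta+8\eta)/0.9$. If $\sqrt\eta\le1/13$, the subtracted term is at most $13\sqrt\eta$. Otherwise the claimed bounds are negative and hold trivially. Finally, $13\sqrt5<30$. □

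## 4 Numerical Comparison

The objective (1) has curvature at most $2/w$. The theorem of Conforti and Cornuéjols [6] therefore gives GenDeR the ratio $\frac w2(1-e^{-2/w})$. The table compares this with the main term of Theorem 3.2. Entries are values of the formulas, rounded down.

| $w$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| Curvature bound, any similarity | 0.632 | 0.729 | 0.786 | 0.906 |
| Theorem 3.2, as $\sigma\to0$, or on kernels as $m/k\to0$ | 0.900 | 0.910 | 0.923 | 0.961 |

The second row is larger for every $w\ge2$: it exceeds $1-4/(9w)$, while the first is at most $1-2/(3w)$. Theorem 3.1 has no error term, but it improves on the curvature bound only for $w$ below about $2.5$.

We have not optimized the constants $13$ and $30$. At $w=2$, the first bound of Theorem 3.2 exceeds $\rho_0$ only when $\sigma$ is below about $2.6\cdot10^{-4}$.

## 5 Related Work

Trading relevance against redundancy by a greedy rule goes back to Carbonell and Goldstein [5]. The objective and algorithm studied here are those of He et al. [9], whose guarantee rests on [12].

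For one prescribed $k$, other algorithms do better than greedy. At $w=2$, linear programming gives $3/4$ [1], and semidefinite programming gives about $0.929$ [14, 11, 2]. Sviridenko, Vondrák and Ward [16] improve the curvature bound for general monotone submodular functions. These methods need not return nested sets for different $k$, and we do not claim to improve the best fixed-$k$ ratio.

For a single ordering, Bienkowski et al. [4] prove the ratio $1/1.373\approx0.728$ for every monotone submodular function, without a polynomial running time. They also give an instance on which no deterministic ordering exceeds $0.8$. It is a coverage function in which each element lies in at most two sets, so it has the form (1) with $w=2$.

Several works identify structure that helps greedy. Badanidiyuru, Kleinberg and Lee [3] obtain $3/4$ for coverage by halfplanes, and show that halfspaces in dimension four already force $1-1/e$. Sharma, Kapoor and Deshpande [15] study entropy under Gaussian kernels through its curvature. Pokutta, Singh and Torrico [13] use a sharpness condition on the objective. Our guarantees hold even as the curvature tends to one.

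Our proofs follow the dual-fitting style of analysis [10]. Completing a square, as in Lemma 3.3, is a classical route to Hardy's inequality [7]. The small-step limit of greedy on a least-squares objective is studied as forward stagewise regression in [8].

*Remarks.* The first bound of Theorem 3.2 does not require $S$ itself to be PSD. For instance, the co-starring matrix in the experiments of [9] agrees off the diagonal with a Gram matrix. It therefore has $\sigma\le\max_{i:\,d_i>0} r_in_i/q_i$, where $n_i$ is the number of movies of actor $i$. We have not measured $\sigma$ on that data.

## 6 Conclusion

We have studied GenDeR on non-negative kernel similarities with $w\ge2$. Its worst-case ratio over this class is exactly $0.6889\ldots$. In the limit of a light diagonal, or of rank small compared with the list, the worst-case ratio lies between $0.9$ and $0.9195$. The exact value of this second constant remains open.

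## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8, 2004.

[2] P. Austrin and A. Stanković. Global cardinality constraints make approximating some Max-2-CSPs harder. In *APPROX*, 2019.

[3] A. Badanidiyuru, R. Kleinberg, and H. Lee. Approximating low-dimensional coverage problems. In *SoCG*, 2012.

[4] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz. Incremental submodular maximization: better than greedy. arXiv:2606.28558, 2026.

[5] J. Carbonell and J. Goldstein. The use of MMR, diversity-based reranking for reordering documents and producing summaries. In *SIGIR*, 1998.

[6] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7, 1984.

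[7] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[8] T. Hastie, J. Taylor, R. Tibshirani, and G. Walther. Forward stagewise regression and the monotone lasso. *Electronic Journal of Statistics*, 1, 2007.

[9] J. He, H. Tong, Q. Mei, and B. K. Szymanski. GenDeR: a generic diversified ranking algorithm. In *NIPS*, 2012.

[10] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM*, 50, 2003.

[11] P. Manurangsi. A note on Max $k$-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation. In *SOSA*, 2019.

[12] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

[13] S. Pokutta, M. Singh, and A. Torrico. On the unreasonable effectiveness of the greedy algorithm: greedy adapts to sharpness. In *ICML*, 2020.

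[14] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[15] D. Sharma, A. Kapoor, and A. Deshpande. On greedy maximization of entropy. In *ICML*, 2015.

[16] M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 42, 2017.
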